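\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ws}{\mathbb{W}^s}
\newcommand{\hl}{h^s_{\mathrm{ldet}}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}

\title{One Edge at a Time: The Log-Determinant Acyclicity\\ Characterization via Cramer's Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many continuous methods for learning directed acyclic graphs (DAGs) rest on a theorem of Bello, Aragam and Ravikumar: on its natural domain, their log-determinant function is nonnegative, and both its zeros and its stationary points are exactly the DAGs.
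The simplest earlier proof known to us expands a matrix logarithm in a power series and applies the identity $\log\det=\Tr\log$.
In this work, we prove the full theorem by induction on the number of edges.
Cramer's rule tells us how the determinant depends on a single edge weight.
Setting that weight to zero gives the induction step, and differentiating in it gives the statement about the gradient.
The proof (1) uses one identity for the whole theorem; (2) involves no matrix logarithm, matrix calculus, or minimization; and (3) needs no theory of M-matrices.
Its only other ingredient is the geometric series for a matrix inverse, of which we include a short proof.
\end{abstract}

\section{Introduction}

Directed acyclic graphs (DAGs) describe which variables of a structural equation model depend on which others.
To fit such a graph by gradient methods, one needs a smooth function that detects cycles.
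Zheng et al.~\cite{zheng} constructed one from the matrix exponential.
Bello, Aragam and Ravikumar~\cite{bello} later based their DAGMA method on the function
\begin{equation}\label{eq:h}
\hl(W)=-\log\det(sI-W\circ W)+d\log s,
\qquad
W\in\Ws=\{W\in\R^{d\times d}:\rho(W\circ W)<s\}.
\end{equation}
Here $s>0$, $W$ is a weighted adjacency matrix, $\circ$ is the entrywise product, and $\rho$ is the spectral radius.
Their main theorem, restated below as Theorem~\ref{thm:main}, has two items: (i) $\hl$ is nonnegative and vanishes exactly on DAGs; (ii) its gradient has a closed form and also vanishes exactly on DAGs.

\medskip\noindent\textbf{Contributions.}
We give a simpler proof of this theorem, for every $s>0$ and on all of $\Ws$.
\begin{enumerate}
\item We derive both items, and the fact that the logarithm in \eqref{eq:h} is defined, from one cofactor expansion (Section~\ref{sec:main}).
Deleting an edge increases the determinant if the edge lies on a cycle, and leaves it unchanged otherwise.
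When no edges remain, the determinant is $s^d$.
\item In Section~\ref{sec:why}, we compare the proof with earlier ones and identify the steps that it removes.
\end{enumerate}
Complete proofs are in Appendix~\ref{app:proofs}.
They use no result of~\cite{bello}.

\subsection{Related work}

Earlier proofs known to us follow one of two routes.
The original one~\cite{bello} is variational.
It obtains the gradient by matrix calculus and finds its zero entries from the geometric series, in analogy with the result of Wei et al.~\cite{wei} for trace polynomials.
We keep this use of the geometric series in Lemma~\ref{lem:walks}(i).
Item (i) of the theorem is then deduced by arguing that $\hl$ diverges at the boundary of $\Ws$, so that its minimum occurs at a stationary point.

The second route, which is the simpler of the two, goes through the expansion
\begin{equation}\label{eq:logseries}
\hl(W)=-\Tr\log\bigl(I-s^{-1}W\circ W\bigr)=\sum_{k\ge1}\frac{\Tr\bigl((W\circ W)^k\bigr)}{k\,s^k}.
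\end{equation}
Nazaret et al.~\cite{nazaret} use it to place $\hl$ in a family of power series constraints, and Zhang et al.~\cite{zhang} treat a similar family of analytic functions.
Rey et al.~\cite[Proposition~1]{rey} write out the resulting proof of item (i) for nonnegative matrices.

Our ingredients are classical.
The inequality in item (i) follows from the Hadamard-type inequality for M-matrices, which goes back to Ostrowski~\cite{ostrowski}; see Engel and Schneider~\cite{es73,es76} for refinements and cases of equality.
Lemma~\ref{lem:edge} is the one-entry case of the matrix determinant lemma.
The closest argument in method appears in Lawler~\cite[Proposition~3.5]{lawler}, who deletes \emph{vertices} one at a time and uses Cramer's rule to factor a determinant into values of Green's functions.
The effect of deleting an \emph{edge} is also known.
Lebert~\cite[Section~2.6]{lebert}, in a study of trade networks, notes that deletion cannot decrease the determinant and has no effect if the edge lies on no cycle.
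There the monotonicity is derived from the log-determinant expansion, and also from Jacobi's formula.
We claim none of these facts as new.
Our contribution is the observation that the exact one-edge identity, used in an induction, proves all of Theorem~\ref{thm:main} and makes \eqref{eq:logseries} unnecessary.

\begin{remark}
For $d\ge2$ the set $\Ws$ is unbounded, since it contains DAGs with arbitrarily large weights.
Divergence at the boundary therefore does not by itself show that $\hl$ attains its infimum, and the variational route needs a further argument at this point.
The question does not arise in the series route or in ours.
\end{remark}

\section{Notation and background}

\textbf{Notation.}
Inequalities between matrices or vectors are entrywise, and $\one$ is the all-ones vector.
We identify $W\in\R^{d\times d}$ with the graph on $[d]=\{1,\dots,d\}$ that has an edge $i\to j$ whenever $W_{ij}\ne0$.
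Walks and cycles are directed, a walk may have length zero, and a self-loop counts as a cycle.
Thus an edge $i\to j$ lies on a cycle if and only if there is a walk from $j$ to $i$.
A DAG is a graph with no cycle.

The one background fact we need is the geometric (Neumann) series.
It is standard, and we prove it in Appendix~\ref{app:neumann} only to keep the paper self-contained.

\begin{proposition}[{see \cite[Section~5.6]{hj}}]\label{prop:neumann}
Let $B\ge0$ be a square matrix and let $s>0$.
The series $\sum_{k\ge0}s^{-k-1}B^k$ converges if and only if $\rho(B)<s$, and its sum is then $(sI-B)^{-1}$.
\end{proposition}

\section{A proof of the characterization via edge deletion}\label{sec:main}

In this section, we state two lemmas and the theorem that follows from them.
Fix $s>0$.
We write
\[
D(W)=\det(sI-W\circ W)
\qquad\text{and, for }W\in\Ws,\qquad
N=(sI-W\circ W)^{-1}.
\]
The first lemma records what can be read off the geometric series.

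\begin{lemma}\label{lem:walks}
Let $W\in\Ws$ and let $i\to j$ be an edge of $W$. Then:
\begin{enumerate}[label=(\roman*)]
\item $N_{ji}>0$ if the edge lies on a cycle, and $N_{ji}=0$ otherwise.
\item The matrix obtained by deleting the edge belongs to $\Ws$.
\end{enumerate}
\end{lemma}

The second lemma is Cramer's rule.
It shows that the same number $N_{ji}$ governs how the determinant depends on $W_{ij}$.

\begin{lemma}[One-edge identity]\label{lem:edge}
Let $W\in\Ws$ and $i,j\in[d]$.
For $x\in\R$, let $W[x]$ be $W$ with its $(i,j)$ entry replaced by $x$. Then
\begin{equation}\label{eq:edge}
D(W[x])=D(W)\,\bigl(1+(W_{ij}^2-x^2)\,N_{ji}\bigr).
\end{equation}
\end{lemma}

Evaluating \eqref{eq:edge} at $x=0$ leads to the first item of the theorem, and differentiating it at $x=W_{ij}$ leads to the second.

\begin{theorem}[{Bello, Aragam and Ravikumar \cite[Theorem~1]{bello}}]\label{thm:main}
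For every $s>0$, the function $\hl$ is well defined on $\Ws$, and every $W\in\Ws$ satisfies:
\begin{enumerate}[label=(\roman*)]
\item $\hl(W)\ge0$, and equality holds if and only if $W$ is a DAG.
\item $\nabla\hl(W)=2\,(sI-W\circ W)^{-\top}\circ W$, and this matrix is zero if and only if $W$ is a DAG.
\end{enumerate}
\end{theorem}

For example, let $s=1$ and $W=\left[\begin{smallmatrix}0&a\\ b&0\end{smallmatrix}\right]$ with $0<|ab|<1$.
Then $D(W)=1-a^2b^2$ and $N_{21}=b^2/(1-a^2b^2)$.
Deleting $1\to2$ breaks the cycle and multiplies the determinant by $1+a^2N_{21}=1/(1-a^2b^2)>1$.
The remaining edge lies on no cycle, and deleting it multiplies the determinant by $1$.

\subsection{Why edge deletion is simpler than existing proofs}\label{sec:why}

Table~\ref{tab:compare} lists what each route uses for each assertion of the theorem.
We draw three arguments from it.

\begin{table}[ht]
\centering\small
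\caption{Tools behind each assertion of Theorem~\ref{thm:main}, in addition to the geometric series and the interpretation of matrix powers by walks.}
\label{tab:compare}
\medskip
\begin{tabular}{@{}llll@{}}
\toprule
Assertion & Variational route~\cite{bello} & Series route~\cite{nazaret,rey,zhang} & This work\\
\midrule
$D(W)>0$ & eigenvalues of M-matrices & $\log\det=\Tr\log$ & \eqref{eq:edge} at $x=0$\\[3pt]
Item (i) & divergence at the boundary, & matrix logarithm, its series, & \eqref{eq:edge} at $x=0$\\
 & a minimizer, item (ii) & $\log\det=\Tr\log$ & \\[3pt]
Item (ii) & matrix calculus & derivative of a matrix series & \eqref{eq:edge} near $x=W_{ij}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{enumerate}[wide,label=\bfseries Argument (\roman*).]
\item \textbf{The hardest step is removed.}
Once \eqref{eq:logseries} is granted, item (i) is immediate, so the work of the series route lies in that formula.
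Its usual proofs either triangularize the matrix over $\mathbb{C}$ and add up complex logarithms of eigenvalues, or integrate Jacobi's formula term by term against the geometric series.
We replace this step by the expansion of a determinant along one row.

\item \textbf{One identity serves for the whole theorem.}
The gradient formula in item (ii) amounts to the fact that the derivative of a determinant in one entry is a cofactor.
A determinant is affine in each entry, so the same cofactor gives the exact effect of deleting an edge.
Item (i) thus needs no tool beyond those already used for item (ii).
This is the reason for deleting edges rather than vertices.

\item \textbf{The prerequisites are few.}
The spectral radius enters only through Proposition~\ref{prop:neumann}, and positivity of the determinant comes out of the induction.
Even counting the proof of that proposition, we use no canonical form, no formula for the spectral radius, and no Perron--Frobenius theory.
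The only derivative we compute is that of a scalar function $x\mapsto\log(\alpha-\beta x^2)$.
\end{enumerate}

\section{Final Remarks}

Our proof is specific to the determinant, because it relies on affine dependence on each entry.
The series route keeps the advantage of covering other acyclicity functions, such as the trace exponential.
On the other hand, \eqref{eq:edge} gives each entry of the gradient an exact meaning: by item (ii), deleting the edge $i\to j$ lowers $\hl$ by precisely $\log\bigl(1+\tfrac12W_{ij}[\nabla\hl(W)]_{ij}\bigr)$.

\begin{thebibliography}{99}\small

\bibitem{bello}
K.~Bello, B.~Aragam and P.~Ravikumar.
DAGMA: Learning DAGs via M-matrices and a log-determinant acyclicity characterization.
\emph{NeurIPS}, 2022. arXiv:2209.08037.

\bibitem{es73}
G.~M.~Engel and H.~Schneider.
Inequalities for determinants and permanents.
\emph{Linear and Multilinear Algebra} 1:187--201, 1973.

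\bibitem{es76}
G.~M.~Engel and H.~Schneider.
The Hadamard--Fischer inequality for a class of matrices defined by eigenvalue monotonicity.
\emph{Linear and Multilinear Algebra} 4:155--176, 1976.

\bibitem{hj}
R.~A.~Horn and C.~R.~Johnson.
\emph{Matrix Analysis}, second edition.
Cambridge University Press, 2013.

\bibitem{lawler}
G.~F.~Lawler.
Topics in loop measures and the loop-erased walk.
arXiv:1709.07531, 2017.

\bibitem{lebert}
D.~Lebert.
Structural change in the multilayer world trade web: An economic dominance theory approach.
arXiv:2610.39906, 2026.

\bibitem{nazaret}
A.~Nazaret, J.~Hong, E.~Azizi and D.~Blei.
Stable differentiable causal discovery.
\emph{ICML}, 2024. arXiv:2311.10263.

\bibitem{ostrowski}
A.~Ostrowski.
\"Uber die Determinanten mit \"uberwiegender Hauptdiagonale.
\emph{Commentarii Mathematici Helvetici} 10:69--96, 1937.

\bibitem{rey}
S.~Rey, M.~Navarro, S.~Segarra and G.~Mateos.
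Exploiting non-negativity in DAG structure learning.
arXiv:2605.19947, 2026.

\bibitem{wei}
D.~Wei, T.~Gao and Y.~Yu.
DAGs with No Fears: A closer look at continuous optimization for learning Bayesian networks.
\emph{NeurIPS}, 2020.

\bibitem{zhang}
Z.~Zhang, I.~Ng, D.~Gong, Y.~Liu, M.~Gong, B.~Huang, K.~Zhang, A.~van den Hengel and J.~Q.~Shi.
Analytic DAG constraints for differentiable DAG learning.
\emph{ICLR}, 2025. arXiv:2503.19218.

\bibitem{zheng}
X.~Zheng, B.~Aragam, P.~Ravikumar and E.~P.~Xing.
DAGs with NO TEARS: Continuous optimization for structure learning.
\emph{NeurIPS}, 2018.

\end{thebibliography}

\appendix
\section{Detailed Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
\textbf{Item (i).}
We must show that $0<D(W)\le s^d$, with $D(W)=s^d$ exactly when $W$ is a DAG.
We use induction on the number of edges, the case $W=0$ being clear.
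If $W\ne0$, choose an edge $i\to j$, taking one on a cycle if there is a cycle, and delete it to obtain $W'$.
By Lemma~\ref{lem:walks}(ii) the induction hypothesis applies to $W'$, and \eqref{eq:edge} at $x=0$ reads
\[
D(W')=D(W)\,\bigl(1+W_{ij}^2N_{ji}\bigr).
\]
Now apply Lemma~\ref{lem:walks}(i).
If $W$ has a cycle, the last factor exceeds $1$, so $0<D(W)<D(W')\le s^d$.
If $W$ is a DAG, the factor equals $1$ and $W'$ is a DAG, so $D(W)=D(W')=s^d$.

\textbf{Item (ii).}
Since $D$ is a polynomial and $D(W)>0$, the expression \eqref{eq:h} is smooth near $W$.
For any $i,j\in[d]$, identity \eqref{eq:edge} gives
\[
[\nabla\hl(W)]_{ij}
=-\frac{d}{dx}\log\bigl(1+(W_{ij}^2-x^2)N_{ji}\bigr)\Big|_{x=W_{ij}}
=2W_{ij}N_{ji},
\]
which is the stated formula.
By Lemma~\ref{lem:walks}(i), this entry is nonzero exactly when $i\to j$ is an edge on a cycle.
Hence the gradient is zero exactly when $W$ is a DAG.
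\end{proof}

\subsection{Proof of Lemma~\ref{lem:walks}}
\begin{proof}
\textbf{Item (i).}
By Proposition~\ref{prop:neumann}, $N=\sum_{k\ge0}s^{-k-1}(W\circ W)^k$.
Multiplying out the powers expresses $N_{ji}$ as a sum with one positive term for each walk from $j$ to $i$.
Such a walk exists exactly when the edge $i\to j$ lies on a cycle.

\textbf{Item (ii).}
In every entry of this series, deleting an edge only removes positive terms.
So the series still converges, and the new matrix lies in $\Ws$ by Proposition~\ref{prop:neumann}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:edge}}
\begin{proof}
Replacing $W$ by $W[x]$ adds $W_{ij}^2-x^2$ to the $(i,j)$ entry of $sI-W\circ W$ and changes no other entry.
By expansion along row $i$, the determinant changes by this amount times the $(i,j)$ cofactor.
By Cramer's rule, that cofactor is $D(W)N_{ji}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:neumann}}\label{app:neumann}
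\begin{proof}
Replacing $B$ by $B/s$, we may take $s=1$.
If the series converges, then $B^k\to0$.
Hence every eigenvalue of $B$ has modulus less than $1$, and $(I-B)\sum_{k<m}B^k=I-B^m\to I$ identifies the sum.

For the converse we use a standard continuity argument.
If $\rho(B)<1$, then $v(t)=(I-tB)^{-1}\one$ is defined and continuous on $[0,1]$.
Since $v(t)=\one+tBv(t)$, the inequality $v(t)\ge0$ implies $v(t)\ge\one$.
So the smallest entry of $v(t)$, which starts at $1$, never equals $0$, and $v=v(1)$ is positive by the intermediate value theorem.
Iterating $v=\one+Bv$ gives
\[
\sum_{k<m}B^k\one=v-B^mv\le v\qquad\text{for all }m.
\]
The series has nonnegative terms and bounded partial sums, so it converges.
\end{proof}

\end{document}
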